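\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\dd{{\rm d}}
\def\ve{\varepsilon}
\def\vt{\vartheta}
\def\Cov{\mathop{\rm Cov}\nolimits}

\begin{document}
\title{Observable BSDE with Hidden Forward Equation\\
and the Cost of Learning the Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a BSDE whose forward equation is observed in white noise of small
intensity $\ve$ and has a volatility depending on an unknown $d$-dimensional
parameter. If the parameter has a prior density, then the same driver defines a
BSDE in the filtration of the observations. We show that its solution
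approximates the unobservable solution with the rate $\sqrt\ve$ at every positive
time. Then we describe the difference between its initial value and the mean
initial value of the unobservable solution. If the driver grows in the martingale
integrand $s$ at most like $|s|^\nu$ with $\nu<1/d$, this difference is of order
$\ve^{1/(2d)}$ and is given by the fractional Laplacian
$(-\partial_s^2)^{1/(2d)}$ of the driver. For $\nu=1/d$ a logarithm appears, and
for $\nu>1/d$ the power of $\ve$ changes. The constants are found in all three
cases.
\end{abstract}

\section{Introduction}

The theory of backward stochastic differential equations (BSDE) goes back to
Bismut \cite{B73} and to Pardoux and Peng \cite{PP90}. In the Markovian case one
is given a diffusion $Y$ driven by a Wiener process $V$, a driver $F$ and a
function $\Phi$, and one looks for an adapted pair $(Z_t,s_t)$ such that
\begin{align}
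\label{bsde}
\dd Z_t=-F(t,Y_t,Z_t,s_t)\,\dd t+s_t\,\dd V_t,\qquad Z_T=\Phi(Y_T).
\end{align}
In applications the main quantity is $Z_0$, which is a price or a utility
\cite{EPQ97}.

If the forward equation contains a parameter $\vt$, then $Z_t=U(t,Y_t,\vt)$, where
$U$ solves a semilinear PDE. For unknown $\vt$, Kutoyants and Zhou \cite{KZ14}
proposed to substitute an estimator-process in $U$; see also \cite{GK15}.
Chernoyarov and Kutoyants \cite{CK20} treated the case where a scalar $\vt$ enters
the volatility and $Y$ is {\it hidden}, that is, observed in white noise of
intensity $\ve\to0$. After a learning interval their approximation has an error of
order $\sqrt\ve$. They point out that it does not satisfy the backward equation.
They also write a BSDE driven by the innovation of the Kalman--Bucy filter, but
this innovation depends on the unknown $\vt$.

This leads to the following question. {\it Suppose that we solve the backward
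equation itself, on the whole interval $[0,T]$, using nothing but the
observations. Do we approximate $Z$, and what does the need to learn $\vt$ add to
the initial value?}

To have an observable Wiener process we give $\vt\in\RR^d$ a prior density and
take the innovation of the resulting model. Let $\tilde Z$ solve the BSDE with
driver $F$ and this innovation. It approximates $Z_t$ with the rate $\sqrt\ve$ for
every $t>0$ (Proposition \ref{P3}). Our main object is the {\it cost of learning}
\[
\Pi_\ve=\tilde Z_0-\Ex Z_0 ,
\]
which can have either sign. If $F$ grows like $|s|^\nu$, $0\le\nu\le1$, then
Theorems \ref{T1} and \ref{T2} give the limit of $\Pi_\ve$ divided by
\[
\ve^{\frac1{2d}}\quad(\nu<1/d),\qquad
\ve^{\frac1{2d}}\ln\frac1\ve\quad(\nu=1/d),\qquad
\ve^{\frac{2-\nu}{4d-2}}\quad(\nu>1/d).
\]
Drivers bounded in $s$, as in \cite{CK20}, belong to the first case. There the
limit is a weighted mean of $(-\partial_s^2)^{1/(2d)}F$. So it depends on values
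of the driver which the solution of \eqref{bsde} never visits.

The reason is as follows. The updating of the posterior adds to the martingale
integrand a term which is close, up to a factor depending on $\vt$, to
$\sqrt\ve\,t^{-d}\xi_t$, where $\xi_t$ is a rapidly oscillating Gaussian process.
The map $t\mapsto r=t^{-d}$ sends $\dd t$ to a multiple of $r^{-1-1/d}\dd r$, the
L\'evy measure of a stable process of index $1/d$.

The oscillating process $\xi_t$ was found by Kutoyants \cite{Kut19} in the
derivative of the filter with respect to the parameter; see also \cite{Kut20}.
These works consider a fixed observation interval. We need intervals shrinking to
zero, on which the coordinates of $\vt$ are estimated with different rates. The
dependence of a BSDE on the filtration was studied by Skiadas \cite{S98} and
Lazrak \cite{L04}, and the comparison with the projection of the better informed
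solution comes from there. Stability of BSDE under convergence of filtrations is
proved in \cite{BDM02} and \cite{PPS}. These papers give inequalities, criteria
of invariance and convergence. To our knowledge neither the order of $\Pi_\ve$ nor
the nonlocal form of its limit has been described before.

\section{Main result}

\subsection{Model of observations and observable BSDE}

The forward equation and the observations are, for $0\le t\le T$,
\begin{align*}
\dd Y_t&=-a(t)Y_t\,\dd t+b(\vt,t)\,\dd V_t, & Y_0&=y_0,\\
\dd X_t&=f(t)Y_t\,\dd t+\ve\sigma(t)\,\dd W_t, & X_0&=0 .
\end{align*}
The Wiener processes $V,W$ and the vector $\vt$ are independent, and $y_0$ is a
known number. The vector $\vt$ has a density $p$ which vanishes outside a compact
set $\Theta\subset\RR^d$. No regularity of $p$ is required. The conditions below
are supposed to hold for $\theta$ in a compact neighbourhood of $\Theta$.

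\medskip
{\it Conditions ${\cal A}$.}

${\cal A}_1$. {\it The functions $a,f,\sigma$ are continuously differentiable and
$f,\sigma>0$.}

${\cal A}_2$. {\it The function $b$ is positive and, with a Lipschitz function
$b_*(\theta,t)$,}
\[
b(\theta,t)=\theta_1+\theta_2t+\dots+\theta_dt^{d-1}+t^db_*(\theta,t).
\]

A smooth positive family takes this form after a change of parameter whenever its
first $d$ Taylor coefficients at $t=0$ define a diffeomorphism. For a scalar
parameter in an interval this means $\partial_\theta b(\theta,0)\ne0$.

\medskip
{\it Conditions ${\cal B}$.}

${\cal B}_1$. {\it The function $F(t,y,z,s)$ is continuous, is Lipschitz in
$(y,z,s)$ uniformly in $t$, and for some $\nu\in[0,1]$ satisfies
$|F|\le C(1+|y|+|z|+|s|^\nu)$.}

${\cal B}_2$. {\it The equation
\[
U'_t-a(t)yU'_y+\tfrac12b(\theta,t)^2U''_{yy}=-F\bigl(t,y,U,b(\theta,t)U'_y\bigr),
\qquad U(T,y,\theta)=\Phi(y),
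\]
has a solution such that $U,U'_t,U'_y,U''_{yy},\partial_\theta U,\partial_\theta
U'_y$ are continuous in $(t,y,\theta)$ for $0\le t\le T$ and have polynomial
majorants in $y$.}

\medskip
Conditions ${\cal A}$ and ${\cal B}$ are assumed throughout. By It\^o's formula
the pair $Z_t=U(t,Y_t,\vt)$, $s_t=b(\vt,t)U'_y(t,Y_t,\vt)$ solves \eqref{bsde}.

Let ${\cal F}_t$ be the augmented filtration of $X$, let
$\Ex_t=\Ex(\cdot\,|{\cal F}_t)$, and let $\mu_t$ be the conditional law of $\vt$
given ${\cal F}_t$. We write
\[
\Xi_t=(Y_t,Z_t,s_t),\qquad \hat\Xi_t=(\hat Y_t,\hat Z_t,\hat s_t)=\Ex_t\Xi_t,
\qquad \dd\hat W_t=\frac{\dd X_t-f(t)\hat Y_t\,\dd t}{\ve\sigma(t)} .
\]
By \cite{FKK72}, $\hat W$ is an ${\cal F}_t$-Wiener process and every square
integrable ${\cal F}_t$-martingale is a constant plus a stochastic integral with
respect to $\hat W$. Hence the {\it observable BSDE}
\begin{align}
\label{obs}
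\dd\tilde Z_t=-F(t,\hat Y_t,\tilde Z_t,\tilde s_t)\,\dd t+\tilde s_t\,\dd\hat W_t,
\qquad\tilde Z_T=\Phi(\hat Y_T),
\end{align}
has a unique square integrable ${\cal F}_t$-adapted solution
\cite{PP90,EPQ97}, and $\tilde Z_0$ is a number. If the prior is replaced by a
point mass, then \eqref{obs} is the innovation BSDE of \cite{CK20}.

Below $\ve$ is sufficiently small, and the constants $C,c>0$ do not depend on
$\ve$, on the time variables or on the parameter. For a random variable $\eta$ and
a nonrandom $x$, the relation $\eta=O(x)$ means that $\|\eta\|_q\le C_qx$ for every
$q<\infty$, where $\|\cdot\|_q$ is the norm in $L^q(\Pb)$. Introduce
\begin{gather*}
k(t)=\frac{f(t)}{\sigma(t)},\qquad P(x)=(1,x,\dots,x^{d-1})^\top,\qquad
H=\int_0^1P(x)P(x)^\top\dd x,\\
\varphi_t=\sqrt{\frac\ve t}\;{\rm diag}(1,t^{-1},\dots,t^{1-d}),\qquad
\rho_t=\sqrt{\frac{\ve}{t^{2d-1}}},\qquad\bar\rho_t=\min(1,\rho_t),\\
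n_t=\frac{\bar\rho_t}{\sqrt t}=\min\bigl(t^{-1/2},\sqrt\ve\,t^{-d}\bigr).
\end{gather*}
Note that $|\varphi_th|\le C\rho_t|h|$. So if $\theta-\theta'=\varphi_th$, then by
${\cal A}_2$
\begin{align}
\label{db}
\sqrt{t/\ve}\,\bigl[b(\theta,u)-b(\theta',u)\bigr]=h\cdot P(u/t)+O(t|h|),
\qquad0\le u\le t.
\end{align}

Given ${\cal G}_t={\cal F}_t\vee\sigma(\vt)$, the variable $Y_t$ is Gaussian with
mean $m(\vt,t)$ and variance $\ve B(\vt,t)/k(t)$. The Kalman--Bucy equations
\cite{LS01} for these functions are
\begin{align*}
\dd m(\theta,t)&=-a(t)m(\theta,t)\,\dd t
+B(\theta,t)\frac{\dd X_t-f(t)m(\theta,t)\,\dd t}{\ve\sigma(t)}, & m(\theta,0)&=y_0,\\
\ve B'&=k(b^2-B^2)+\ve a_*B, & B(\theta,0)&=0,
\end{align*}
where $a_*=k'/k-2a$. Integration by parts gives a version of $m$ which is
continuous in $(\theta,t)$. Put
\[
K_\theta(t,u)=\exp\Bigl\{-\int_u^t\bigl[a(v)+\ve^{-1}k(v)B(\theta,v)\bigr]\dd v\Bigr\}.
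\]

\begin{lemma}
\label{L1}
For $\theta,\theta'\in\Theta$ and $0\le u\le t\le T$ we have
\begin{align}
\label{B1}
|B(\theta,t)-b(\theta,t)|\le C\bigl(\ve+e^{-ct/\ve}\bigr),\qquad
K_\theta(t,u)\le Ce^{-c(t-u)/\ve}.
\end{align}
If $\theta-\theta'=\varphi_th$ and
$\beta(u)=\sqrt{t/\ve}\,[B(\theta,u)-B(\theta',u)]$, then
\begin{align}
\label{B2}
|\beta(u)|\le C|h|,\qquad
|\beta(u)-h\cdot P(u/t)|\le C|h|\Bigl(t+\frac\ve t+e^{-cu/\ve}\Bigr).
\end{align}
\end{lemma}
\begin{proof}
The Riccati equation shows that $0\le B\le C$ and
\[
\ve(B-b)'=-k(B+b)(B-b)+O(\ve).
\]
As $k(B+b)\ge c$, the first estimate follows. It gives
$\int_u^tkB\,\dd v\ge c(t-u)-C\ve$ and hence the second one. Further, put
$\Lambda=k[B(\theta,\cdot)+B(\theta',\cdot)]-\ve a_*$. By \eqref{db},
\[
\ve\beta'=-\Lambda\beta+k\bigl[b(\theta,\cdot)+b(\theta',\cdot)\bigr]
\bigl[h\cdot P(u/t)+O(t|h|)\bigr],\qquad\beta(0)=0.
\]
By \eqref{B1} the difference $\bar\beta=\beta-h\cdot P(u/t)$ satisfies
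\[
\ve\bar\beta'=-\Lambda\bar\beta+|h|\,O\bigl(t+\ve/t+e^{-cu/\ve}\bigr),\qquad
|\bar\beta(0)|\le|h|.
\]
Since $\exp\{-\ve^{-1}\int_v^u\Lambda\}\le Ce^{-c(u-v)/\ve}$, variation of
constants gives \eqref{B2}.
\end{proof}

The process $\bar W$ defined by $\dd X_t=f(t)m(\vt,t)\dd t+\ve\sigma(t)\dd\bar W_t$
is a ${\cal G}_t$-Wiener process. Subtracting two filter equations we obtain
\begin{align}
\label{D}
D_t(\theta):=\frac{k(t)}\ve\bigl[m(\theta,t)-m(\vt,t)\bigr]
=\frac{k(t)}\ve\int_0^tK_\theta(t,u)\bigl[B(\theta,u)-B(\vt,u)\bigr]\dd\bar W_u .
\end{align}
The density of $\mu_t$ is proportional to $p(\theta)L_t(\theta)$, where
\[
L_t(\theta)=\exp\Bigl\{\int_0^tD_u(\theta)\,\dd\bar W_u
-\frac12\int_0^tD_u(\theta)^2\dd u\Bigr\}
\]
is the likelihood ratio of $\theta$ to the true value $\vt$. Let
$\HH_t=\{h:\vt+\varphi_th\in\Theta\}$.

We use Dudley's entropy bound \cite[Section 2.2]{VW96} in the following form. Let
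$G$ be a continuous centered Gaussian field on a subset of a ball of radius $R$ in
$\RR^d$. If $\|G(h)-G(h')\|_2\le C|h-h'|$ and $\|G(h)\|_2\le r_0$, then
\begin{align}
\label{dud}
\bigl\|\sup|G|\bigr\|_q\le C_q\int_0^{r_0}\sqrt{\ln(2+R/r)}\,\dd r .
\end{align}

\begin{lemma}
\label{L2}
Given $\vt$, the field $G_t(h)=\sqrt t\,D_t(\vt+\varphi_th)$, $h\in\HH_t$, is
centered Gaussian, and
\[
\Ex\bigl(|G_t(h)-G_t(h')|^2\,\big|\,\vt\bigr)\le C|h-h'|^2,\qquad
\sup_{h\in\HH_t}\frac{|G_t(h)|}{1+|h|^2}=O(1).
\]
\end{lemma}
\begin{proof}
Let $\theta,\theta'$ correspond to $h,h'$. By Lemma \ref{L1},
\[
|K_\theta(t,u)-K_{\theta'}(t,u)|\le
Ce^{-c(t-u)/\ve}\,\frac{t-u}\ve\,\sqrt{\ve/t}\;|h-h'|.
\]
Therefore the two integrands in \eqref{D} differ by at most
$Ce^{-c(t-u)/\ve}\sqrt{\ve/t}\,|h-h'|$, and the first estimate follows. As
$G_t(0)=0$, \eqref{dud} gives $\sup_{|h|\le2^j}|G_t(h)|=O(2^j)$. Multiply by
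$4^{-j}$ and sum over $j\ge0$.
\end{proof}

\subsection{Preliminary estimator}

The next estimator is used only to bound the spread of the posterior, uniformly in
$t\in(0,T]$.

\begin{proposition}
\label{P1}
There are ${\cal F}_t$-measurable $\check\vt_t\in\Theta$ such that
$\varphi_t^{-1}(\check\vt_t-\vt)=O(1)$.
\end{proposition}
\begin{proof}
Put $\chi(u)=\exp\int_0^ua(v)\dd v$, $X^*_u=\int_0^u(\chi/f)\,\dd X$,
$t_i=2i\ve$ and $N=\lfloor t/(2\ve)\rfloor$. Since
$\chi Y=y_0+\int\chi b\,\dd V$, the second differences
\[
\eta_i=\ve^{-3/2}\bigl(X^*_{t_i+2\ve}-2X^*_{t_i+\ve}+X^*_{t_i}\bigr),\qquad0\le i<N,
\]
are, given $\vt$, independent centered Gaussian variables. Their variances
$v_i(\vt)$ are bounded and are given by
\[
v_i(\theta)=\frac1{\ve^3}\int_{t_i}^{t_{i+1}}\bigl(\ve-|u-t_i-\ve|\bigr)^2
\chi(u)^2b(\theta,u)^2\dd u+\frac1\ve\int_{t_i}^{t_{i+1}}\frac{\chi(u)^2}{k(u)^2}\dd u .
\]
Let
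\[
\hat\Psi=\frac1N\sum_{i<N}P(t_i/t)\,\eta_i^2,\qquad
\Psi(\theta)=\frac1N\sum_{i<N}P(t_i/t)\,v_i(\theta).
\]
By Rosenthal's inequality $\hat\Psi-\Psi(\vt)=O(N^{-1/2})$. If
$\theta-\theta'=\varphi_th$, then \eqref{db} gives
\[
\sqrt{t/\ve}\,[v_i(\theta)-v_i(\theta')]=\gamma_i\,h\cdot P(t_i/t)+|h|\,O(t+N^{-1}),
\qquad c\le\gamma_i\le C.
\]
Hence
\[
\sqrt{t/\ve}\;h\cdot[\Psi(\theta)-\Psi(\theta')]\ge c\,h^\top Hh-C(t+N^{-1})|h|^2.
\]
The matrix $H$ is positive definite. So there are constants $t_*>0$ and $N_*$ such
that $|h|\le C\sqrt{t/\ve}\,|\Psi(\theta)-\Psi(\theta')|$ for $t\le t_*$,
$N\ge N_*$. For such $t$ we take for $\check\vt_t$ a measurable minimizer of
$|\hat\Psi-\Psi(\theta)|$ on $\Theta$ and use
$|\Psi(\check\vt_t)-\Psi(\vt)|\le2|\hat\Psi-\Psi(\vt)|$. If $N<N_*$, then
$\varphi_t^{-1}$ is bounded and any point of $\Theta$ will do. For $t>t_*$ we take
$\check\vt_{t_*}$.
\end{proof}

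By a {\it draw from $\mu_u$} we mean a vector $\vt'$, defined on an extension of
the probability space, whose conditional law given $(\vt,V,W)$ is $\mu_u$. Put
$\delta_t=m(\vt,t)-\hat Y_t$.

\begin{lemma}
\label{L3}
Let $t/2\le u\le t$ and let $\vt'$ be a draw from $\mu_u$. Then
\begin{gather}
\label{post}
\varphi_t^{-1}(\vt'-\vt)=O(1),\qquad\vt'-\vt=O(\bar\rho_t),\qquad
D_t(\vt')=O(t^{-1/2}),\\
\label{err}
\delta_t=O\Bigl(\frac\ve{\sqrt{t+\ve}}\Bigr),\qquad Y_t-\hat Y_t=O(\sqrt\ve),\qquad
\Xi_t-\Ex_u\Xi_t=O\bigl(\bar\rho_t+\sqrt{t-u}\bigr).
\end{gather}
\end{lemma}
\begin{proof}
The pairs $(\vt',\check\vt_u)$ and $(\vt,\check\vt_u)$ have the same law, and
$\varphi_t^{-1}\varphi_u$ is bounded. This gives the first relation of
\eqref{post} and, as $\Theta$ is bounded, the second. The third follows from Lemma
\ref{L2}.

We have $k(t)\delta_t/\ve=-\int D_t\,\dd\mu_t$, so $\delta_t=O(\ve/\sqrt t)$. For
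$t\le\ve$ we use instead that $m(\vt,t)$ and $\hat Y_t$ are conditional
expectations of $Y_t=y_0+O(\sqrt t)$. Adding $Y_t-m(\vt,t)=O(\sqrt\ve)$ we obtain
the second relation of \eqref{err}. Finally, $\Xi_t$ is a locally Lipschitz
function of $(Y_t,\vt)$ with a polynomially growing constant. Its value at
$(\hat Y_u,\check\vt_u)$ is ${\cal F}_u$-measurable and differs from $\Xi_t$ by
$O(\sqrt\ve+\sqrt{t-u}+\bar\rho_t)$. It remains to note that
$\sqrt\ve\le C\bar\rho_t$.
\end{proof}

\subsection{Learning term}

Define the {\it learning term} as the posterior covariance
\[
\ell_t=\Cov_{\mu_t}\Bigl(U(t,\hat Y_t,\cdot),\frac{k(t)}\ve m(\cdot,t)\Bigr)
=\Cov_{\mu_t}\bigl(U(t,\hat Y_t,\cdot),D_t(\cdot)\bigr).
\]
If $\vt'$ is a draw from $\mu_t$, then $\vt$ and $\vt'$ are independent and
identically distributed given ${\cal F}_t$. Hence, by \eqref{post},
\begin{align}
\label{ell}
\ell_t=\frac12\,\Ex_t\Bigl[\bigl(U(t,\hat Y_t,\vt')-U(t,\hat Y_t,\vt)\bigr)D_t(\vt')\Bigr]
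=O(n_t).
\end{align}

\begin{lemma}
\label{L4}
We have $\dd\hat Z_t=-\Ex_tF(t,\Xi_t)\,\dd t+S_t\,\dd\hat W_t$ and
$\hat Z_0=\Ex Z_0$, where
\[
S_t=\hat s_t+\ell_t+O\Bigl(\frac\ve{t+\ve}\Bigr).
\]
\end{lemma}
\begin{proof}
As $V$ and $W$ are independent, the equation of optimal filtering
\cite[Theorem 8.1]{LS01} for the semimartingale \eqref{bsde} gives the stated
differential with
\[
S_t=\frac{k(t)}\ve\Ex_t\bigl[Z_t(Y_t-\hat Y_t)\bigr]
=\frac{k(t)}\ve\Ex_t\bigl[Z_t(Y_t-m(\vt,t))\bigr]+\frac{k(t)}\ve\Ex_t[Z_t\delta_t].
\]
We condition on ${\cal G}_t$. By Gaussian integration by parts and \eqref{B1} the
first term equals
\[
\Ex_t\bigl[B(\vt,t)U'_y(t,Y_t,\vt)\bigr]=\hat s_t+O(\ve+e^{-ct/\ve}).
\]
By Taylor's formula and \eqref{err},
\[
\Ex(Z_t|{\cal G}_t)=U(t,m(\vt,t),\vt)+O(\ve)=U(t,\hat Y_t,\vt)+O(\ve/\sqrt{t+\ve}).
\]
Hence the second term equals $\ell_t+O(\ve/(t+\ve))$.
\end{proof}

The next lemma shows that $\ell_t$ is nearly orthogonal to the past. It is needed
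only for $d=1$.

\begin{lemma}
\label{L5}
If $t/2\le u\le t$ and $\eta$ is ${\cal F}_u$-measurable, then
\[
|\Ex\,\eta\ell_t|\le C\|\eta\|_4\,n_t
\Bigl[\Bigl(\frac{t-u}t\Bigr)^{1/4}+\sqrt\ve+e^{-c(t-u)/\ve}\Bigr].
\]
\end{lemma}
\begin{proof}
The process $\bar L_t=\int L_t(\theta)p(\theta)\dd\theta$ satisfies
$\dd\bar L_t=-\bar L_t\,\ve^{-1}k(t)\delta_t\,\dd\bar W_t$, and $L_t(\vt)=1$. So
the mean relative entropy of $\mu_t$ with respect to $\mu_u$ is
\[
\Ex\ln\frac{\dd\mu_t}{\dd\mu_u}(\vt)=\Ex\ln\frac{\bar L_u}{\bar L_t}
=\frac1{2\ve^2}\int_u^tk(v)^2\,\Ex\delta_v^2\,\dd v\le C\,\frac{t-u}t .
\]
By Pinsker's inequality and maximal coupling there are draws $\vt'$ from $\mu_t$
and $\vt''$ from $\mu_u$ with $\Pb(\vt'\ne\vt'')\le C\sqrt{(t-u)/t}$.

We write $\Ex\,\eta\ell_t$ by means of \eqref{ell} and replace $\vt'$ by $\vt''$.
By \eqref{post} and H\"older's inequality the error is at most
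$C\|\eta\|_4n_t((t-u)/t)^{1/4}$. Next we replace $\hat Y_t$ by $\hat Y_u$. As
$U'_y$ is Lipschitz in $\theta$ with a polynomial constant, the error is at most
$C\|\eta\|_4n_t(\sqrt\ve+\sqrt{t-u})$. There remains
\[
\frac12\,\Ex\Bigl[\eta\int\bigl(U(t,\hat Y_u,\theta)-U(t,\hat Y_u,\vt)\bigr)
D_t(\theta)\,\mu_u(\dd\theta)\Bigr].
\]
Here everything except $D_t(\theta)$ is ${\cal G}_u$-measurable, and by \eqref{D}
\[
\Ex(D_t(\theta)|{\cal G}_u)=\frac{k(t)}{k(u)}K_\theta(t,u)D_u(\theta).
\]
By \eqref{B1} and \eqref{post} this last contribution is at most
$C\|\eta\|_4n_te^{-c(t-u)/\ve}$.
\end{proof}

We now find the limit law of $\ell_t$ for small $t$. Let $\xi,\zeta$ be standard
Gaussian variables such that $\xi,\zeta,\vt$ are independent. Put
$g(\theta)=U(0,y_0,\theta)$, so that $Z_0=g(\vt)$, and
\begin{align}
\label{A}
J=\frac{k(0)}{2\vt_1},\qquad c_d=\frac{(2d-1)!}{((d-1)!)^2},\qquad
A=\frac{c_d}{\sqrt J}\Bigl|\frac{\partial g}{\partial\theta_d}(\vt)\Bigr|.
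\end{align}
For $d\ge2$ and $x>0$ put also
\begin{align}
\label{Cx}
\lambda(x)=\frac{(2d-1)J}{c_d^2}\,x^{2d-1},\qquad
{\sf C}_x=\Cov\Bigl(Z_0,\vt_d\;\Big|\;\vt_1,\dots,\vt_{d-1},\,
\vt_d+\frac\zeta{\sqrt{\lambda(x)}}\Bigr).
\end{align}

\begin{proposition}
\label{P2}
Let $\ve\to0$.

{\rm(i)} If $t=t_\ve\to0$ and $\rho_t\to0$, then
$(\vt,\ \ve^{-1/2}t^d\ell_t)\Longrightarrow(\vt,\ A\xi)$.

{\rm(ii)} If $d\ge2$ and $t=x\ve^{1/(2d-1)}$ with fixed $x>0$, then
$\ve^{1/(4d-2)}\ell_t\Longrightarrow\sqrt{\lambda'(x)}\,{\sf C}_x\,\xi$.
\end{proposition}
\begin{proof}
In both cases $t\to0$, $t/\ve\to\infty$ and $\rho_t\to\rho$, where $\rho=0$ in (i)
and $\rho=x^{1/2-d}$ in (ii). Moreover $\varphi_th/\rho_t\to h_de_d$, where $e_d$
is the last unit vector. It suffices to prove the convergence along a subsequence
of an arbitrary sequence $\ve\to0$. The first two steps follow the usual scheme
for Bayes estimators \cite{IK81}.

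{\it Step 1: the likelihood.} In this step we condition on $\vt$. Put
$\omega=k(0)\vt_1$, so that $2\omega J=k(0)^2$, and
\[
\xi_u=\sqrt{\frac{2\omega}\ve}\int_0^ue^{-\omega(u-v)/\ve}\dd\bar W_v .
\]
Let $\theta=\vt+\varphi_th$ with $h\in\HH_t$, $|h|\le R$, and let $u=zt$ with
$z\in(0,1]$ fixed. Take $\beta$ from Lemma \ref{L1} with $\theta'=\vt$. By
\eqref{D} the second moment of $\sqrt t\,D_u(\theta)-\sqrt J\,h\cdot P(z)\,\xi_u$
equals
\[
\int_0^{u/\ve}\Bigl|k(u)K_\theta(u,u-\ve r)\,\beta(u-\ve r)
-k(0)e^{-\omega r}\,h\cdot P(z)\Bigr|^2\dd r .
\]
For $v\le t$ we have $b(\theta,v)\to\vt_1$. So by Lemma \ref{L1} the integrand
tends to zero for each $r$, uniformly in $h$, and is bounded by $CR^2e^{-cr}$.
Thus this moment tends to zero uniformly in $h$ and boundedly in $z$. For $z=1$,
Lemma \ref{L2} and \eqref{dud} then give
\begin{align}
\label{unif}
\sup_{h\in\HH_t,\,|h|\le R}\bigl|G_t(h)-\sqrt J\,h\cdot P(1)\,\xi_t\bigr|
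\longrightarrow0\quad\text{in probability.}
\end{align}

Introduce
\[
\Delta_\ve=\frac1{\sqrt t}\int_0^tP(u/t)\,\xi_u\,\dd\bar W_u,\qquad
H_\ve=\int_0^1P(z)P(z)^\top\xi_{zt}^2\,\dd z .
\]
We have $H_\ve\to H$ in mean square, because the mean of $\xi_{zt}^2$ tends to one
and the covariance of $\xi_u^2$ and $\xi_v^2$ lies between $0$ and
$2e^{-2\omega|u-v|/\ve}$. The mutual bracket of the integrals $\Delta_\ve$ and
$\xi_t$ is
\[
\sqrt{\frac{2\omega}{\ve t}}\int_0^tP(u/t)\,\xi_u\,e^{-\omega(t-u)/\ve}\dd u
=O(\sqrt{\ve/t}).
\]
By the central limit theorem for stochastic integrals,
\begin{align}
\label{clt}
(\Delta_\ve,\xi_t)\Longrightarrow(\Delta,\xi),\qquad
\Delta\sim{\cal N}(0,H)\text{ independent of }\xi .
\end{align}
Put $L(h,\Delta)=\exp\{\sqrt J\,h\cdot\Delta-\frac J2h^\top Hh\}$. Integrating the
second moment above in $z$, we see that
$\ln L_t(\vt+\varphi_th)-\ln L(h,\Delta_\ve)\to0$ in probability along any
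convergent sequence $h=h_\ve\in\HH_t$. The likelihood ratios and their weak limit
all have mean one, so these ratios are uniformly integrable. Hence for all $R$ and
$M$
\begin{align}
\label{lan}
\sup_{h\in\HH_t,\,|h|\le R}\Ex\Bigl(\bigl|L_t(\vt+\varphi_th)-L(h,\Delta_\ve)\bigr|
\,{\bf1}_{\{|\Delta_\ve|\le M\}}\,\Big|\,\vt\Bigr)\longrightarrow0 .
\end{align}

{\it Step 2: the posterior.} Let $Q_\ve$ and $Q^\Delta$ be the probability laws on
$\RR^d$ with densities proportional to
\[
q_\ve(h)=p(\vt+\varphi_th)L_t(\vt+\varphi_th),\qquad
q(h,\Delta)=p(\vt+\rho h_de_d)L(h,\Delta),
\]
where $q_\ve=0$ outside $\HH_t$. Thus $Q_\ve$ is $\mu_t$ in the coordinate $h$.
The law $Q^\Delta$ is well defined, since almost surely both $p(\vt)$ and
$\int p(\vt+re_d)\dd r$ are positive and finite.

Translations are continuous in $L^1(\RR^d)$. Hence, along a subsequence and for
almost every $\vt$, we have $p(\vt+\varphi_th)\to p(\vt+\rho h_de_d)$ in
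$L^1_{\rm loc}(\dd h)$. Together with \eqref{lan} this gives, for every $R$,
\[
\int_{|h|\le R}|q_\ve(h)-q(h,\Delta_\ve)|\,\dd h\longrightarrow0
\quad\text{in probability.}
\]
For large $R$ (depending on $\vt$) the integral of $q(\cdot,\Delta)$ over this
ball is separated from zero for bounded $\Delta$. Therefore $Q_\ve$ and
$Q^{\Delta_\ve}$, conditioned on the ball, approach each other in total variation.
By \eqref{post},
\[
\Ex\int_{|h|>R}(1+|h|^2)\,Q_\ve(\dd h)\le C/R .
\]
The integral of $1+|h|^2$ over $\{|h|>R\}$ with respect to $Q^\Delta$ tends to
zero as $R\to\infty$, locally uniformly in $\Delta$. Consequently, for any
measurable $\phi(\vt,h)$ with $|\phi|\le C(1+|h|^2)$,
\begin{align}
\label{bvm}
\int\phi\,\dd Q_\ve-\int\phi\,\dd Q^{\Delta_\ve}\longrightarrow0
\quad\text{in probability.}
\end{align}

{\it Step 3: the covariance.} We have
$\sqrt t\,\ell_t/\rho_t=\Cov_{Q_\ve}(\psi_\ve,G_t)$, where
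\[
\psi_\ve(h)=\rho_t^{-1}\bigl[U(t,\hat Y_t,\vt+\varphi_th)-U(t,\hat Y_t,\vt)\bigr].
\]
If $\rho=0$, put $\psi(h)=h_d\,\partial_{\theta_d}g(\vt)$. If $\rho>0$, extend $g$
to a Lipschitz function on $\RR^d$ and put
$\psi(h)=[g(\vt+\rho h_de_d)-g(\vt)]/\rho$. Since $\hat Y_t\to y_0$, condition
${\cal B}_2$ implies that $\psi_\ve-\psi\to0$ in probability, uniformly on bounded
parts of $\HH_t$.

Let $\vt'$ be a draw from $\mu_t$. At the point $h=\varphi_t^{-1}(\vt'-\vt)=O(1)$
the four functions $\psi_\ve$, $\psi$, $G_t$ and $h\cdot P(1)\xi_t$ are $O(1)$. So
at this point $\psi_\ve-\psi$ and the difference in \eqref{unif} tend to zero in
$L^2$. Using \eqref{bvm} we obtain
\[
\frac{\sqrt t\,\ell_t}{\rho_t}-\sqrt J\,\xi_t\,\Sigma(\vt,\Delta_\ve)\longrightarrow0
\ \text{ in probability},\qquad
\Sigma(\vt,\Delta)=\Cov_{Q^\Delta}\bigl(\psi(h),h\cdot P(1)\bigr).
\]
The function $\Sigma$ is continuous in $\Delta$. By \eqref{clt},
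\[
\bigl(\vt,\ \sqrt t\,\ell_t/\rho_t\bigr)\Longrightarrow
\bigl(\vt,\ \sqrt J\,\Sigma(\vt,\Delta)\,\xi\bigr),
\]
where $\vt,\Delta,\xi$ are independent.

{\it Step 4: calculation of $\Sigma$.} The polynomial $P(z)^\top H^{-1}e_d$ is
orthogonal on $[0,1]$ to $1,\dots,z^{d-2}$, and its scalar product with $z^{d-1}$
is one. So it is a multiple of the shifted Legendre polynomial of degree $d-1$.
The latter equals one at $z=1$, has leading coefficient $\binom{2d-2}{d-1}$ and
has squared norm $1/(2d-1)$. The multiple is therefore
$(2d-1)\binom{2d-2}{d-1}=c_d$, and
\[
P(1)^\top H^{-1}e_d=c_d,\qquad(H^{-1})_{dd}=\frac{c_d^2}{2d-1}.
\]
The conditional law of $h$ given $h_d$ is the same under $Q^\Delta$ and under
${\cal N}(J^{-1/2}H^{-1}\Delta,(JH)^{-1})$. Hence the conditional mean of
$h\cdot P(1)$ is affine in $h_d$ with slope $(2d-1)/c_d$. As $\psi$ depends on
$h_d$ only,
\[
\Sigma(\vt,\Delta)=\frac{2d-1}{c_d}\Cov_{Q^\Delta}(\psi,h_d).
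\]
The density of $h_d$ is proportional to
\[
p(\vt+\rho h_de_d)\exp\Bigl\{-\frac{(h_d-w\zeta)^2}{2w^2}\Bigr\},\qquad
w^2=\frac{c_d^2}{(2d-1)J},\quad\zeta=\frac{(H^{-1}\Delta)_d}{w\sqrt J}\sim{\cal N}(0,1).
\]
If $\rho=0$, then $h_d$ has variance $w^2$ and $\sqrt J\,|\Sigma|=A$. Since
$\sqrt t/\rho_t=\ve^{-1/2}t^d$ and $\xi$ is symmetric, (i) follows.

In case (ii) we have $(\rho w)^{-2}=\lambda(x)$, and this number depends on $\vt$
through $\vt_1$ only. So $\vt_d+\rho h_d$ has the conditional law which is used in
\eqref{Cx}, and $\Cov_{Q^\Delta}(\psi,h_d)=\rho^{-2}{\sf C}_x$. Thus
$\ve^{1/(4d-2)}\ell_t=x^{-1/2}\sqrt t\,\ell_t$ converges in law to
\[
\frac{(2d-1)\sqrt J}{c_d\,\rho\sqrt x}\,{\sf C}_x\,\xi=\sqrt{\lambda'(x)}\,{\sf C}_x\,\xi .
\qedhere
\]
\end{proof}

\subsection{Approximation and initial value}

By Lemma \ref{L4} the pair $(\hat Z,S)$ solves \eqref{obs} with the terminal value
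$\Ex_T\Phi(Y_T)$ and with the driver $F-R_t$, where
$R_t=F(t,\hat Y_t,\hat Z_t,S_t)-\Ex_tF(t,\Xi_t)$. By Taylor's formula and
\eqref{err},
\begin{align}
\label{term}
\Phi(\hat Y_T)-\Ex_T\Phi(Y_T)=O(\ve).
\end{align}
Further, $R_t=I_t+I_t^*+O(\ve/(t+\ve))$, where
\[
I_t=F(t,\hat Y_t,\hat Z_t,\hat s_t+\ell_t)-F(t,\hat\Xi_t),\qquad
I_t^*=F(t,\hat\Xi_t)-\Ex_tF(t,\Xi_t).
\]
Condition ${\cal B}_1$ gives
$|I_t|\le C(1+|\hat\Xi_t|)\min(|\ell_t|,|\ell_t|^\nu)$. Hence, by \eqref{ell} and
\eqref{err},
\begin{align}
\label{I}
I_t=O\bigl(\min(n_t,n_t^\nu)\bigr),\qquad I_t^*=O(\bar\rho_t).
\end{align}

\begin{proposition}
\label{P3}
For all $t\in(0,T]$
\[
\Ex(\tilde Z_t-Z_t)^2+\Ex\int_t^T(\tilde s_u-s_u)^2\dd u\le\frac{C\ve}{t^{2d-1}} .
\]
\end{proposition}
\begin{proof}
Both $R_u$ and $S_u-s_u$ are $O(\sqrt\ve\,u^{-d})$, and
$\hat Z_t-Z_t=O(\rho_t)$. By \eqref{term} and the a priori estimate for Lipschitz
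BSDE \cite[Proposition 2.1]{EPQ97},
\[
\Ex(\tilde Z_t-\hat Z_t)^2+\Ex\int_t^T(\tilde s_u-S_u)^2\dd u
\le C\ve^2+C\int_t^T\Ex R_u^2\,\dd u\le C\ve\,t^{1-2d}.\qedhere
\]
\end{proof}

We turn to $\Pi_\ve=\tilde Z_0-\hat Z_0$. There are predictable processes
$\kappa_t^{(1)},\kappa_t^{(2)}$, bounded by the Lipschitz constant of $F$, such
that
\[
F(t,\hat Y_t,\tilde Z_t,\tilde s_t)-F(t,\hat Y_t,\hat Z_t,S_t)
=\kappa^{(1)}_t(\tilde Z_t-\hat Z_t)+\kappa^{(2)}_t(\tilde s_t-S_t).
\]
Let $\dd{\cal E}_t={\cal E}_t(\kappa^{(1)}_t\dd t+\kappa^{(2)}_t\dd\hat W_t)$,
${\cal E}_0=1$. Then ${\cal E}_t=O(1)$ and
${\cal E}_t-{\cal E}_u=O(\sqrt{t-u})$. It\^o's formula for
${\cal E}_t(\tilde Z_t-\hat Z_t)$ gives
\[
\Pi_\ve=\Ex\bigl[{\cal E}_T\bigl(\Phi(\hat Y_T)-\Ex_T\Phi(Y_T)\bigr)\bigr]
+\int_0^T\Ex[{\cal E}_tR_t]\,\dd t .
\]
Put $j(t)=\Ex[{\cal E}_tI_t]$ for $t\le T$ and $j(t)=0$ for $t>T$. Then
\begin{align}
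\label{rep}
\Bigl|\Pi_\ve-\int_0^\infty j(t)\,\dd t\Bigr|
\le C\ve\ln\frac1\ve+C\int_0^T\|I_t^*\|_2\,\dd t
\le\begin{cases}C\sqrt\ve,&d=1,\\ C\ve^{1/(2d-1)},&d\ge2.\end{cases}
\end{align}
By \eqref{err} we also have
\begin{align}
\label{start}
({\cal E}_t,\hat\Xi_t)\longrightarrow(1,y_0,Z_0,s_0)
\quad\text{in probability, if }t\to0,\ \rho_t\to0 .
\end{align}

For $0<\alpha<1$ the fractional Laplacian, whose symbol is the power $2\alpha$ of
the modulus of the frequency, is given by Bochner's formula (see \cite{K17})
\begin{align}
\label{frac}
(-\partial_s^2)^\alpha\phi(s)=\frac\alpha{\Gamma(1-\alpha)}
\int_0^\infty\bigl[\phi(s)-\Ex\,\phi(s+\sqrt{2r}\,\xi)\bigr]\frac{\dd r}{r^{1+\alpha}} .
\end{align}
We can now state our main result. The variable $A$ is defined in \eqref{A}.

\begin{theorem}
\label{T1}
Suppose that ${\cal A}$ and ${\cal B}$ hold with $\nu<1/d$. If $d=1$, suppose also
that the gradient of $F$ in $(y,z,s)$ exists and is Lipschitz in these variables,
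uniformly in $t$. Then
\[
\lim_{\ve\to0}\ve^{-\frac1{2d}}\,\Pi_\ve=-\Gamma\Bigl(1-\frac1{2d}\Bigr)\,
\Ex\Bigl[\Bigl(\frac{A^2}2\Bigr)^{\frac1{2d}}
\bigl((-\partial_s^2)^{\frac1{2d}}F\bigr)(0,y_0,Z_0,s_0)\Bigr].
\]
\end{theorem}
\begin{proof}
Put $\alpha=1/(2d)$. For $d\ge2$ the error in \eqref{rep} is $o(\ve^\alpha)$. For
$d=1$ we expand $F(t,\Xi_t)$ at the point $\hat\Xi_t$. The linear term has
conditional mean zero, so $I_t^*=O(\bar\rho_t^2)$, and the error is
$O(\ve\ln(1/\ve))$. Thus in both cases
\[
\ve^{-\alpha}\Pi_\ve=\int_0^\infty j(x\ve^\alpha)\,\dd x+o(1).
\]
For $t=x\ve^\alpha$ with fixed $x$ we have $\rho_t\to0$ and
$n_t\le\sqrt\ve\,t^{-d}=x^{-d}$. By \eqref{I} the variables ${\cal E}_tI_t$ are
uniformly integrable. Proposition \ref{P2}(i) and \eqref{start} give
\[
j(x\ve^\alpha)\longrightarrow
j_0(x)=\Ex\bigl[F(0,y_0,Z_0,s_0+Ax^{-d}\xi)-F(0,y_0,Z_0,s_0)\bigr].
\]
Moreover $|j(x\ve^\alpha)|\le C\min(x^{-d},x^{-d\nu})$. This majorant is
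integrable at zero because $d\nu<1$. It is integrable at infinity if $d\ge2$.

For $d=1$ we need a better bound for large $x$. Let $\sqrt\ve\le t\le T$, so that
$n_t=\sqrt\ve/t$ and $\bar\rho_t\le\ve^{1/4}$. By Taylor's formula,
\[
j(t)=\Ex\bigl[{\cal E}_tF'_s(t,\hat\Xi_t)\,\ell_t\bigr]+O(n_t^2).
\]
Take $u=t-\ve^{3/4}$ and $\eta={\cal E}_uF'_s(t,\Ex_u\Xi_t)$. By \eqref{err},
${\cal E}_tF'_s(t,\hat\Xi_t)-\eta=O(\ve^{1/4})$. By Lemma \ref{L5},
$|\Ex\,\eta\ell_t|\le Cn_t\ve^{1/16}$. Therefore for $M\ge1$
\[
\int_M^\infty|j(x\sqrt\ve)|\,\dd x\le\frac CM+C\ve^{1/16}\ln\frac1\ve .
\]

So for every $d$ we obtain $\ve^{-\alpha}\Pi_\ve\to\int_0^\infty j_0(x)\dd x$. In
$j_0$ we first take the expectation in $\xi$. The result is bounded by
$C\min(x^{-d\nu},x^{-2})$ uniformly in $\vt$ (for $d=1$ we use $\Ex\xi=0$ and the
smoothness of $F$). Hence we may integrate in $x$ for fixed $\vt$. If $A=0$, the
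integral is zero. If $A>0$, the substitution $x=(A^2/2)^\alpha r^{-\alpha}$ and
\eqref{frac} give
\[
\int_0^\infty\bigl[\Ex\,\phi(s+Ax^{-d}\xi)-\phi(s)\bigr]\dd x
=-\Gamma(1-\alpha)\Bigl(\frac{A^2}2\Bigr)^\alpha(-\partial_s^2)^\alpha\phi(s).
\]
It remains to take $\phi=F(0,y_0,Z_0,\cdot)$ and $s=s_0$.
\end{proof}

For faster growth of $F$ the integral \eqref{frac} may diverge. We then use the
following condition.

\medskip
${\cal C}$. {\it We have $1/d\le\nu\le1$, and
$|s|^{-\nu}F(t,y_0,0,s)\to\kappa_\pm$ as $t\to0$, $s\to\pm\infty$. If $d=1$, then
with probability one $F'_s$ exists and is continuous near $(0,y_0,Z_0,s_0)$.}

\begin{theorem}
\label{T2}
Suppose that ${\cal A},{\cal B},{\cal C}$ hold and put
$\kappa=\frac12(\kappa_++\kappa_-)\,\Ex|\xi|^\nu$.

{\rm(i)} If $\nu=1/d$, then
\[
\lim_{\ve\to0}\frac{\Pi_\ve}{\ve^{\frac1{2d}}\ln(1/\ve)}
=\frac{\kappa\;\Ex A^{1/d}}{2d(2d-1)} .
\]

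{\rm(ii)} If $\nu>1/d$, then
\[
\lim_{\ve\to0}\ve^{-\frac{2-\nu}{4d-2}}\,\Pi_\ve
=\kappa\int_0^\infty\Ex\bigl[\lambda'(x)^{\nu/2}\,|{\sf C}_x|^\nu\bigr]\dd x .
\]
The integral is finite. It is positive unless $Z_0$ is almost surely a function of
$\vt_1,\dots,\vt_{d-1}$.
\end{theorem}
\begin{proof}
In both cases the error in \eqref{rep} is negligible. By ${\cal B}_1$ and
${\cal C}$, as $t\to0$ and $n\to\infty$,
\[
n^{-\nu}\bigl[F(t,y,z,s+nl)-F(t,y,z,s)\bigr]\longrightarrow
\bigl(\kappa_+{\bf1}_{\{l>0\}}+\kappa_-{\bf1}_{\{l<0\}}\bigr)|l|^\nu
\]
uniformly for bounded $(y,z,s,l)$; near $l=0$ we use the growth bound of
${\cal B}_1$. Suppose that $t\to0$, $n\to\infty$, $n_t\le Cn$ and
$\ell_t/n\Longrightarrow\eta\xi$ with $\eta$ independent of $\xi$. Since
${\cal E}_t\to1$, $\hat\Xi_t=O(1)$, and \eqref{I} gives uniform integrability, we
obtain
\begin{align}
\label{hom}
n^{-\nu}j(t)\longrightarrow\kappa\,\Ex|\eta|^\nu .
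\end{align}
Put $\tau_1=\ve^{1/(2d-1)}$ and $\tau_2=\ve^{1/(2d)}$.

(i) By \eqref{I},
$\int_0^{\tau_1}|j(t)|\dd t\le C\tau_1^{1-\nu/2}=C\tau_2$. For $t\ge\tau_1$ we have
$n_t^\nu=\tau_2/t$. The substitution $t=\ve^x$ gives
\[
\frac1{\tau_2\ln(1/\ve)}\int_{\tau_1}^{\tau_2}j(t)\,\dd t
=\int_{1/(2d)}^{1/(2d-1)}n_t^{-\nu}j(t)\Big|_{t=\ve^x}\,\dd x .
\]
The integrand is bounded. For interior $x$ we have $\rho_t\to0$ and
$n_t\to\infty$, so it tends to $\kappa\,\Ex A^\nu$ by Proposition \ref{P2}(i) and
\eqref{hom}. The interval has length $1/(2d(2d-1))$.

It remains to discard $t>\tau_2$. For $d\ge2$ this part is at most
$C\int_{\tau_2}^\infty n_t\,\dd t\le C\tau_2$. For $d=1$ the part $t\ge1$ is
$O(\sqrt\ve)$. On $[\sqrt\ve,1]$ we make the same substitution, now with
$0<x<1/2$. Here $t\to0$ and $n_t\to0$. By ${\cal C}$, \eqref{start} and
Proposition \ref{P2}(i), the bounded function $j(t)/n_t$ tends to
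$\Ex[F'_s(0,y_0,Z_0,s_0)A\xi]=0$. Hence this part is $o(\sqrt\ve\ln(1/\ve))$.

(ii) Here $d\ge2$. We have $\tau_1^{1-\nu/2}=\ve^{(2-\nu)/(4d-2)}$ and
\[
\tau_1^{\nu/2-1}\int_0^\infty j(t)\,\dd t=\int_0^\infty\tau_1^{\nu/2}j(x\tau_1)\,\dd x .
\]
By \eqref{I} the integrand has the integrable majorant
$C\min(x^{-\nu/2},x^{-d\nu})$. Its limit is given by Proposition \ref{P2}(ii) and
\eqref{hom} with $n=\tau_1^{-1/2}$.

For the last assertion fix $\vt_1,\dots,\vt_{d-1}$ and observe the process
$\lambda\vt_d+W^*_\lambda$, $\lambda\ge0$, where $W^*$ is an independent Wiener
process. The posterior mean of $Z_0$ is a bounded martingale which converges to
$Z_0$. By the filtering equation its integrand at time $\lambda(x)$ is distributed
as ${\sf C}_x$. Hence
\[
\int_0^\infty\Ex\bigl[\lambda'(x)\,{\sf C}_x^2\bigr]\dd x
=\Ex\,{\rm Var}(Z_0\,|\,\vt_1,\dots,\vt_{d-1}),
\]
and the integral in (ii) vanishes only if the right-hand side does.
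\end{proof}

\begin{corollary}
\label{C1}
Suppose that the conditions of Theorem \ref{T1} hold, that $|bU'_y|\le M$ and that
$\Pb(A>0)>0$. Let $\phi(s)\ge0$ be a smooth nonzero function with compact support
in $\{|s|>M\}$. Then replacing $F$ by $F+\phi$ does not change the solution of
\eqref{bsde} for any value of the parameter, but increases $\tilde Z_0$ by
$(c_\phi+o(1))\,\ve^{1/(2d)}$ with $c_\phi>0$.
\end{corollary}
\begin{proof}
The same function $U$ solves the PDE for both drivers. Since $\phi(s_0)=0$,
formula \eqref{frac} gives $(-\partial_s^2)^\alpha\phi(s_0)<0$. Apply Theorem
\ref{T1} to $F$ and to $F+\phi$.
\end{proof}

\section{Discussion}

The constants are easy to evaluate in the simplest model. Let $d=1$,
$b(\theta,t)=\theta$, $a=0$, $f=\sigma=T=1$, $\Phi(y)=y$ and $F=F(s)$. Then
$U=y+(1-t)F(\theta)$, $s_0=\vt$ and $A=\sqrt{2\vt}\,|F'(\vt)|$. Theorems \ref{T1}
and \ref{T2} give
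\begin{align*}
F(s)&=\cos s: &
\Pi_\ve&=-\sqrt{\pi\ve}\;\Ex\bigl[\sqrt\vt\,|\sin\vt|\cos\vt\bigr]+o(\sqrt\ve),\\
F(s)&=|s|: &
\Pi_\ve&=\sqrt{\frac\ve\pi}\,\ln\frac1\ve\;\bigl(\Ex\sqrt\vt+o(1)\bigr).
\end{align*}

In Theorem \ref{T1} and Theorem \ref{T2}(i) the function of $\vt$ under the
expectation does not involve the prior density. So the limit does not disappear
when this density is concentrated near one point. In contrast, for a known
parameter $\ell_t=\delta_t=0$, and the calculation leading to \eqref{rep} gives
$\Pi_\ve=O(\ve)$ for drivers with Lipschitz gradient. Of all the derivatives of
$U$ in the parameter only $\partial U/\partial\theta_d$ enters these two limits,
because $\theta_d$ is the coordinate which is learned last. In Theorem
\ref{T2}(ii) the cost is accumulated before this coordinate has been learned, and
the shape of the prior matters.

In all cases the main term of $\Pi_\ve$ comes from a time interval shrinking to
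zero. It is therefore not seen by procedures which start after a fixed learning
interval. Note that \eqref{obs} uses the whole posterior and is harder to compute
than the recurrent approximation of \cite{CK20}.

We considered only Lipschitz drivers and a smooth function $U$. Proposition
\ref{P2} depends on the driver only through $U$, but the representation
\eqref{rep} uses the Lipschitz property. Drivers of superlinear growth in $s$ need
a different argument.

\end{document}
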